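# Limits of Risk-Averse Learning with Anonymously Delayed Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order methods for online minimization of Conditional Value at Risk (CVaR) draw a batch of about $T^a$ samples per action, where $T$ is the horizon. Wang, Wang, Hirche and Johansson bounded their dynamic regret when each batch returns as one packet after an unknown delay. We determine how far these guarantees extend when the samples return separately, with i.i.d. bounded delays and no time stamps. The answer depends on the largest multiplicity $r$ of a zero of the delay generating polynomial on the unit circle. If $r=0$, both packet rates are retained. If $r\ge1$ and the path length is bounded, the minimax regret is $\tilde\Theta(T^{1-a/(4r)})$ with two-point feedback, for $a\le 2r$. It is $\tilde\Theta(T^{\min\{1,\,r+(1-a)/2\}})$ with one-point feedback, for $a\le 2r-\frac12$. Under uniform delays, the two-point packet rate $T^{1-a/4}$ is therefore attainable and optimal, while every one-point learner has nearly linear regret for $a\le1$. The lower bounds hold in dimension one, with an oblivious adversary and an optimal decision that never moves.

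## I. Introduction

A risk-averse learner minimizes a tail statistic of its cost, such as CVaR [2]. One sample says little about a tail, so bandit algorithms for time-varying costs query each action many times and build an empirical distribution [3], [4]. Wang, Wang, Hirche and Johansson [1] added bounded delays that are unknown to the learner. For batches of size about $T^a$ with $0<a<2$, a fixed delay bound and bounded path length, their dynamic regret bounds are

$$\tilde{\mathcal O}\big(T^{1-\min\{1,a\}/4}\big)\ \text{ (one-point)},\qquad \tilde{\mathcal O}\big(T^{1-a/4}\big)\ \text{ (two-point)}.\tag{1}$$

In [1], a batch and its perturbation direction travel in one packet. In the applications that motivate that work, however, the samples are patients, students or users, who may respond at different times. If the responses carry time stamps, the learner can wait and reassemble the packet. Otherwise it sees a mixture of several batches, and the CVaR of a mixture is not the average of the CVaRs. We ask whether any algorithm can extend (1) to this case.

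Existing work on delays does not answer this question. Unknown delays are treated in [5], and a general reduction for delayed one- and two-point convex bandits is given in [6]. Anonymous feedback is studied for stochastic bandits in [7], [8] and for adversarial bandits in [9]. These works minimize expected cost. For bounded delays and an oblivious adversary, anonymity then leaves the exponent of $T$ unchanged [9], and the linear lower bound of [10] uses a non-oblivious adversary. In statistics, zeros of the error characteristic function are known to affect deconvolution [11], and replicated measurements can remove their effect [12]. Random message delays are also viewed as filters in the design of anonymous communication [13]. These results do not give regret bounds.

This paper proves lower bounds for all learners, together with algorithms that match them. The basic obstacle is that the delays average out an oscillation of the cost distribution at a zero of their generating polynomial. This alone does not give a lower bound. Each batch has a fixed size, so the *covariances* of the arrival counts still reveal the oscillation. We show that a two-point learner can use these covariances, and that an oblivious adversary can hide them from a one-point learner. The two feedback models are thereby separated by a power of $T$ for every $0<a<2$ whenever such a zero exists. To our knowledge, these are the first minimax rates for time-varying CVaR with anonymously delayed samples. The lower bounds concern split batches and do not assert that (1) is tight for intact packets.

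Section II states the problem. Sections III and IV treat one- and two-point feedback. Section V works out uniform delays, Section VI concludes, and Section VII proves the auxiliary lemmas.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $*$ is convolution on $\mathbb Z$, $\circ$ is the entrywise product, and TV is total variation distance. The symbols $\lesssim$ and $\mathcal O$ hide constants that depend only on the delay law, the risk level, $a$, the decision set and the constants in Assumption 2. A tilde also hides powers of $\Lambda:=\ln T$. Throughout, $T$ is sufficiently large.

## II. Preliminaries and problem statements

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter $D_x$, and let it contain the ball of radius $r_0>0$ about the origin. The cost in slot $t$ is $J_t(x,\xi)\in[-U,U]$. The law of the noise $\xi$ may depend on $t$, since such dependence can be absorbed into $J_t$.

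### A. CVaR

Fix $\alpha\in(0,1)$. Let $S_{t,x}(y)=\mathbb P(J_t(x,\xi)>y)$, and let $\psi(v)=\min\{v/\alpha,1\}$ for $v\in\mathbb R$. The mean of the upper $\alpha$-tail of the cost is

$$C_t(x)=\mathrm{CVaR}_\alpha[J_t(x,\xi)]=\Gamma(S_{t,x}),\qquad \Gamma(S):=-U+\int_{-U}^U\psi(S(y))\,dy .$$

We apply $\Gamma$ to arbitrary bounded measurable functions. It satisfies

$$|\Gamma(S)-\Gamma(S')|\le\frac1\alpha\int_{-U}^U|S(y)-S'(y)|\,dy.\tag{2}$$

### B. Delay model

A one-point learner has one *stream* and a two-point learner has two. In each slot the learner plays one action per stream. Each action generates $m=\lceil T^a\rceil$ i.i.d. cost samples, with fresh noise for every batch. A sample generated in slot $s$ with delay $i$ arrives at the end of slot $s+i$. For each stream and slot, the learner observes only the multiset of arriving values.

**Assumption 1.** The delays of the samples are i.i.d. and independent of all other randomness. Their law $q=(q_0,\dots,q_{\bar d})$ is known, with $\bar d\ge1$ and $q_0q_{\bar d}>0$.

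**Definition 1.** Let $Q(z)=\sum_iq_iz^i$. The *order* $r$ of the delay law is the largest multiplicity of a zero of $Q$ on the unit circle. If there is no such zero, then $r=0$.

We assume $r\ge1$ unless stated otherwise.

### C. Problem statement

**Assumption 2.** The costs are fixed before play. For all $t$ and $\xi$, the function $J_t(\cdot,\xi)$ is convex, $L_0$-Lipschitz and bounded by $U$ in absolute value.

Let $x_t^*$ be minimizers of $C_t$, with path length $P_T=\sum_{t<T}\|x^*_{t+1}-x_t^*\|$. As in [1], the dynamic regret of the played actions $\hat x_t$ is

$$\mathrm{DR}(T)=\sum_{t=1}^T\big(C_t(\hat x_t)-C_t(x_t^*)\big),$$

averaged over the streams in the two-point case. Let $\mathcal R_1(T,P)$ and $\mathcal R_2(T,P)$ be the minimax expected regrets of one- and two-point learners over all costs that admit minimizers with $P_T\le P$. The learner knows $T$ and $P$.

## III. One-point risk-averse learning

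The first lemma shows that a fixed error in the survival function changes the *slope* of the CVaR only slightly. Such an error is therefore not amplified by finite differences.

**Lemma 1.** For every bounded measurable $e$, the map $x\mapsto\Gamma(S_{t,x}+e)-C_t(x)$ is Lipschitz with constant $2L_0\|e\|_\infty/\alpha$.

The second lemma provides filters that undo the delays. Let $\mathbf 1_0$ denote the unit impulse.

**Lemma 2.** For $\mu\in[\frac12,1]$, there are real sequences $h=h^\mu$ and $f=f^\mu$ such that $h*q+f=\mathbf 1_0$, $f_j=0$ for $j<0$, and the following hold.

1. Uniformly in $\mu$, $|h_j|\lesssim(1+j)^{r-1}$ for $j\ge0$, and $|h_j|\lesssim e^{-c|j|}$ for $j\le0$, where $c>0$.
2. If $\mu=1$, then $f=0$.
3. If $\mu=1-1/L$, then $\sum_jh_j^2\lesssim L^{2r-1}$ and $\sum_jf_j^2\lesssim1/L$.

### A. Algorithm

Divide $[-U,U]$ into $m$ equal cells. All estimates are computed at the left endpoints and extended as step functions. Let $\bar S_{t,x}$ be the step version of $S_{t,x}$. By monotonicity,

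$$\int_{-U}^U|\bar S_{t,x}-S_{t,x}|\,dy\le 2U/m.\tag{3}$$

Choose an integer $\ell$ with $\bar d\le\ell\lesssim\Lambda$ and $\sum_{j<-\ell}|h_j|\le1/m$. Let $Y_\tau(y)$ count the values above $y$ that arrive in slot $\tau$, and set

$$\Phi_t=\frac1m\sum_{\tau=1}^{t+\ell}h_{t-\tau}Y_\tau .\tag{4}$$

For $0<\delta<r_0$, let $\mathcal P$ be the projection onto $(1-\delta/r_0)\mathcal X$. Both algorithms start at $x_1=0$ and use

$$x_{t+1}=\mathcal P(x_t-\eta\hat g_{t-2\ell}),\qquad \hat g_s=0\ \text{ for } s\le0.\tag{5}$$

**Algorithm 1.** Use the filter with $\mu=1$. In slot $t$:

1. Draw $u_t$ uniformly from the unit sphere and play $\hat x_t=x_t+\delta u_t$.
2. For $s=t-\ell\ge1$, compute $\hat g_s=\frac d\delta\Gamma(\Phi_s)u_s$.
3. Update the decision by (5).

Let $\mathcal F_t$ contain the learner's randomization, the samples and the delays *generated* up to slot $t$. Since $\hat g_s$ is $\mathcal F_{s+\ell}$-measurable, $x_t$ is $\mathcal F_{t-\bar d-1}$-measurable.

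Put $p=4+\ln m$. For a random step function $e$, let $\|e\|_*$ be the $L^p$ norm of $\|e\|_\infty$. We use

$$\|e\|_*\le3\max_y\|e(y)\|_{L^p},\qquad \Big\|\sum_iX_i\Big\|_{L^p}\le p\Big(\sum_i\|X_i\|_{L^p}^2\Big)^{1/2}.\tag{6}$$

The first inequality holds because $m^{1/p}\le3$. The second holds for martingale differences, by Burkholder's inequality [14] and Minkowski's inequality.

**Lemma 3.** For a stream with actions $\hat x_s$, let $S_s=\bar S_{s,\hat x_s}$, with $S_s=0$ outside the horizon. For $t\le T-\ell$,

$$\Phi_t=S_t-(f*S)_t+e_t+e_t',$$

where $e_t$ is $\mathcal F_{t-1}$-measurable, $\|e_t\|_*^2=\tilde{\mathcal O}\big(\sum_{j<T}h_j^2/m\big)$, and $\|e_t'\|_*=\tilde{\mathcal O}(m^{-1/2})$.

Let $C_t^\delta(x)$ be the average of $C_t$ over the ball of radius $\delta$ about $x$. It is convex, lies within $\delta L_0$ of $C_t$, and satisfies $\nabla C_t^\delta(x)=\frac d\delta\mathbb E[C_t(x+\delta u_t)u_t]$ [15]. The next lemma is the standard descent argument [16], [1].

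**Lemma 4.** Let $G\ge1$. Suppose that, for $t\le T-2\ell$,

$$\mathbb E\|\hat g_t\|^2\le G^2,\qquad\mathbb E\big\|\mathbb E[\hat g_t\mid x_t]-\nabla C_t^\delta(x_t)\big\|\le B.$$

If all actions of slot $t$ are within $\delta$ of $x_t$ and $\eta=G^{-1}\sqrt{(1+P)/T}$, then

$$\mathbb E\,\mathrm{DR}(T)\lesssim(\delta+B)T+\ell G\sqrt{T(1+P)}.$$

### B. Hard instances

The following construction serves both feedback models. We may take $\mathcal X=[-1,1]$, $U=2$ and $L_0=1$. The general case follows by composing with an affine map from $\mathcal X$ onto $[-1,1]$ and rescaling the costs.

The parameters are a block length $L$ with $\max\{10,\bar d\}\le L\le T$, an amplitude $A\le\frac14$, and a number of masks $0\le K\lesssim\Lambda$. Let $k$ be the smallest even integer with $2^k\ge2T$, and put

$$w=\frac{\min\{\alpha,1-\alpha\}}{4k(K+2)},\qquad n=mw.$$

Split the horizon into $\lfloor T/L\rfloor$ blocks, and set the cost to zero in leftover slots. Within a block, index the slots by $s=1,\dots,L$.

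*Signal.* Let $e^{-\mathrm i\omega}$ be a zero of $Q$ of multiplicity $r$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[\frac14,\frac34]$. Define

$$\theta_s=A\,\phi(s/L)\cos(\omega s+\varphi).$$

Call $s$ *active* if $|\theta_s|\ge A/2$. For one of the choices $\varphi\in\{0,\pi/2\}$, at least $L/5$ slots are active, and we fix that choice. Let $\tau_s=w|\theta_s|$ for active $s$, and $\tau_s=0$ otherwise.

*Gadgets.* Each block has $k$ gadgets. A gadget has a hidden bit $b\in\{\pm1\}$ and its own sample types $0,\dots,K+1$. A sample of type $j$ in slot $s$ is *high*, with cost $2$, with probability $\frac12+Z_s^j$. Otherwise it is *low*, with cost $-2$.

The biases are $Z^0=b\theta$ and $Z^{K+1}=0$. If $K\ge1$, the *masks* $Z^1,\dots,Z^K$ are random vectors with entries bounded by $\beta=A/(4kK)$. All masks are independent of each other and of the bits. Their law is chosen in the proof of Theorem 1.

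*Samples.* Each sample of slot $s$ draws its type independently as follows.

| Type | Probability |
|---|---|
| each of the $k(K+2)$ gadget types | $w$ |
| always high | $\alpha-(k+1)\tau_s-k(K+2)w/2$ |
| always low | $1-\alpha-(k+1)\tau_s-k(K+2)w/2$ |
| intermediate | $2(k+1)\tau_s$ |

An intermediate sample draws $v$ uniformly from $[0,2k+2]$ and has cost

$$1-\frac v{k+1}+\frac{x\cos(\pi v/2)}{2(k+1)}.\tag{7}$$

For every $x$, this cost lies in $(-2,2)$ and is strictly decreasing in $v$. The bits and masks are drawn before play, so every realization satisfies Assumption 2.

The *record* of a gadget lists its numbers of high and low arrivals in every stream and slot. Call the types *typical* if, for every gadget type, stream and slot, the number $N$ of generated samples satisfies $|N-n|\le\Lambda\sqrt n$. By Bernstein's inequality and a union bound, this has probability $1-o(1)$.

The next lemma makes the optimal decision depend on the parity of the bits. It uses the XOR identity for total variation of Sahai and Vadhan [17].

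**Lemma 5.** Suppose that, given any typical types, the laws of a gadget's record under $b=1$ and $b=-1$ are within TV distance $\frac12$. Then every learner has expected regret $\tilde\Omega(AT)$ on some instance with $P_T=0$.

*Proof.* For $\sigma\in\{\pm1\}$, let $\mathbb P_\sigma$ draw the bits $b_1,\dots,b_k$ of each block uniformly subject to $\prod_cb_c=\sigma$, independently across blocks.

In an active slot, the probability of a high sample is $\alpha-\tau_sv^*$, where

$$v^*=k+1-\operatorname{sgn}(\theta_s)\sum_cb_c+\epsilon,\qquad|\epsilon|\le\tfrac12.$$

Here $\epsilon$ accounts for the masks, whose sum has magnitude at most $A/4\le|\theta_s|/2$. If $i$ of the numbers $b_c\operatorname{sgn}(\theta_s)$ are negative, then $v^*=2i+1+\epsilon\in(0,2k+2)$. Since $k$ is even, $(-1)^i=\sigma$.

For every $x$, the upper $\alpha$-tail consists of the high samples and the intermediate samples with $v\le v^*$. Integrating (7) shows that the CVaR is affine in $x$, with slope

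$$\frac{\tau_s\sin(\pi v^*/2)}{\alpha\pi(k+1)}=\sigma\,\frac{\tau_s\cos(\pi\epsilon/2)}{\alpha\pi(k+1)}.$$

Its magnitude is at least $\gamma:=wA/(9(k+1))$. In all other slots the CVaR is constant. Thus $x=-\sigma$ is always optimal, and an action $x$ has regret at least $\gamma(1+\sigma x)$ in an active slot.

Now give the learner all types, all intermediate variables $v$, the delays of all non-gadget samples, and all records. These data do not depend on its actions, and they determine its feedback under any actions. Only the law of the records depends on $\sigma$.

Fix typical types, and let $P_{c,\pm}$ be the two laws of the record of gadget $c$. Given the bits, the records are independent. The laws of one block under $\mathbb P_+$ and $\mathbb P_-$ therefore differ by

$$2^{1-k}\bigotimes_{c=1}^k(P_{c,+}-P_{c,-}).$$

Their TV distance is $\prod_c\mathrm{TV}(P_{c,+},P_{c,-})\le2^{-k}$. Summing over blocks and allowing for atypical types, the two laws of all the data are within distance $\frac34$. Hence every action $\hat x$ satisfies

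$$\tfrac12\mathbb E_+[1+\hat x]+\tfrac12\mathbb E_-[1-\hat x]\ge\tfrac14.$$

At least $T/10$ slots are active, so the average regret is at least $\gamma T/40$. Some realization of the bits and masks has at least this expected regret. ∎

We verify the hypothesis of Lemma 5 by coupling two runs of a gadget. Let $\mathbf Q$ be the $(L+\bar d)\times L$ matrix with entries $\mathbf Q_{ts}=q_{t-s}$. Note that $\|\mathbf Q\|\le1$.

**Lemma 6.** Consider one type in one stream, with $N_s\in[n/2,2n]$ samples in slot $s$. Let $V,V'\in\mathbb Z^{L+\bar d}$ count its high arrivals in two runs with fixed biases $Z,Z'\in[-\frac14,\frac14]^L$. Each of the following is achieved by a coupling in which the two runs have the same delays.

1. $V-V'=\mathbf Q(N\circ(Z-Z'))+E$, where, for every vector $v$,
$$\mathbb E\langle v,E\rangle^2\lesssim\sum_s\big(1+n(Z_s-Z_s')^2\big)\sum_{i=0}^{\bar d}v_{s+i}^2.$$
2. If $Z=Z'=0$ and $R$ is a given integer vector, then $\mathbb P(V+R\ne V')\lesssim\|R\|/\sqrt n+1/T$.

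**Lemma 7.** The signal satisfies $\|\mathbf Q\theta\|^2\lesssim A^2L^{1-2r}$. The matrix $H=(\mathbf Q^\top\mathbf Q)^{-1/2}$ exists, and $\kappa:=\max_sH_{ss}$ satisfies $1\le\kappa\lesssim\Lambda L^{r-1}$.

Say that a random vector $E$ has *level* $\rho$ if $\mathbb E[EE^\top]\preceq\rho I$. Unprimed and primed quantities will refer to $b=1$ and $b=-1$, and superscripts to types. For typical types, Lemma 6(1) couples type $0$ so that

$$V^0-V'^0=2n\mathbf Q\theta+\mathbf Q\Delta+E^0.\tag{8}$$

Here $\Delta_s=2(N_s^0-n)\theta_s$ satisfies $|\Delta_s|\le2\Lambda A\sqrt n$, and $E^0$ has level $\mathcal O(1+nA^2)$.

### C. Regret analysis

**Theorem 1.** Let Assumptions 1 and 2 hold, with $r\ge1$ and $a>0$. Then

$$\mathcal R_1(T,0)=\tilde\Omega\big(T^{\min\{1,\,r+(1-a)/2\}}\big),$$

$$\mathcal R_1(T,P)=\tilde{\mathcal O}\big(T^{\min\{1,\,r+(1-a)/2\}}+T^{3/4}(1+P)^{1/4}\big).$$

Algorithm 1 attains the upper bound.

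*Proof of the lower bound.* Choose

$$K=\lceil\log_2m\rceil,\qquad L=\min\Big\{T,\big\lfloor(n/\Lambda^{14})^{1/(2r-1)}\big\rfloor\Big\},\qquad A=\frac1\Lambda\sqrt{\frac{L^{2r-1}}n}.$$

Then $A=\tilde\Omega(\min\{1,T^{r-1/2}/\sqrt m\})$. These choices and Lemma 7 also give

$$A\le\Lambda^{-8},\qquad nA^2\ge1,\qquad\chi:=L\kappa^2/n\lesssim\Lambda^{-12}.\tag{9}$$

Let each mask be a Gaussian vector $\tilde Z\sim\mathcal N(0,\Sigma)$ clipped entrywise to $[-\beta,\beta]$, where

$$\Sigma=\frac{\beta^2}{\Lambda^2\kappa}H.$$

An entry is clipped with probability at most $2e^{-\Lambda^2/2}$.

Fix typical types. By Lemma 5, it suffices to couple the two records so that they agree with probability $1-o(1)$. We couple one type at a time, with common delays. Each mask cancels the error left by the preceding type and leaves a new, smaller error.

*Step 1: the coupling.* Couple type $0$ as in (8). Let $\mathbf Q^+=H^2\mathbf Q^\top$. Then $\Pi=I-\mathbf Q\mathbf Q^+$ is an orthogonal projection of rank $\bar d$. At stage $j=1,\dots,K$, define $\zeta^j$ by

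$$N^j\circ\zeta^j=\mathbf Q^+E^{j-1}+\mathbf 1\{j=1\}\Delta .$$

Given the earlier stages, couple $\tilde Z^j$ and $\tilde Z'^j$, each with law $\mathcal N(0,\Sigma)$, to maximize the probability that $\tilde Z'^j=\tilde Z^j+\zeta^j$. By Pinsker's inequality, this equality fails with conditional probability at most $\frac12\|\Sigma^{-1/2}\zeta^j\|$.

The stage *succeeds* if the equality holds and neither vector is clipped. In that case Lemma 6(1) gives

$$V^j-V'^j=-(I-\Pi)E^{j-1}-\mathbf 1\{j=1\}\mathbf Q\Delta+E^j.\tag{10}$$

At the first failure, complete the two runs independently, and set this and all later $E^j$ to zero. In each run, every type has its prescribed law given the earlier stages. Thus both marginals are correct.

*Step 2: the errors contract.* Suppose that $E^{j-1}$ has level $\rho_{j-1}$. Then $y=\mathbf Q^+E^{j-1}$ satisfies

$$\mathbb E[yy^\top]\preceq\rho_{j-1}H^2.\tag{11}$$

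Since $\|H\|\le\operatorname{tr}H\le L\kappa$, we have $(H^2)_{ss}\le\|H\|H_{ss}\le L\kappa^2$. Therefore

$$n\,\mathbb E(\zeta_s^j)^2\lesssim\chi\rho_{j-1}+\Lambda^2A^2.$$

By Lemma 6(1) and (9), $E^j$ has a level

$$\rho_j\le\mathcal O(1+\chi\rho_{j-1})\le\mathcal O(1)+\rho_{j-1}/2.$$

It follows that $\rho_j\lesssim nA^2$ for all $j$. Since $2^K\ge m$, it also follows that $\rho_K\lesssim1$.

*Step 3: all stages succeed.* Write $\zeta^j=y/n+\bar\zeta$. Typicality gives $|1/N_s^j-1/n|\le2\Lambda n^{-3/2}$. By (11),

$$\frac{\mathbb E[y^\top H^{-1}y]}{n^2}\le\frac{\rho_{j-1}\operatorname{tr}H}{n^2}\lesssim\frac{A^2L\kappa}n,$$

$$\mathbb E\|\bar\zeta\|^2\lesssim\frac{\Lambda^2\rho_{j-1}L^2\kappa^2}{n^3}+\frac{\Lambda^2A^2L}n\lesssim\frac{\Lambda^2A^2L}n.$$

Using $H^{-1}\preceq I$, $\kappa\ge1$ and $A/\beta\lesssim\Lambda^2$, we obtain

$$\mathbb E\|\Sigma^{-1/2}\zeta^j\|^2\lesssim\frac{\Lambda^2\kappa}{\beta^2}\cdot\frac{\Lambda^2A^2L\kappa}n\lesssim\Lambda^8\chi\lesssim\Lambda^{-4}.$$

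The probability that some stage fails is thus $\mathcal O(K\Lambda^{-2}+KLe^{-\Lambda^2/2})=o(1)$.

*Step 4: the last type removes the remainder.* If all stages succeed, (8) and (10) show that the integer vector $\sum_{j=0}^K(V^j-V'^j)$ equals

$$R=2n\mathbf Q\theta+\sum_{j=0}^{K-1}\Pi E^j+E^K.$$

We have $\mathbb E\|\Pi E^j\|^2\le\bar d\rho_j$ and $\mathbb E\|E^K\|^2\lesssim L$. Together with Lemma 7, this yields

$$\frac{\mathbb E\|R\|}{\sqrt n}\lesssim\sqrt n\,AL^{1/2-r}+KA+\sqrt{L/n}=o(1).$$

Apply Lemma 6(2) to type $K+1$. With probability $1-o(1)$, the two runs have the same number of high arrivals in every slot. They also have the same delays, so their records agree.

*Proof of the upper bound.* Put $\varepsilon=T^{r-1/2}/\sqrt m$. If $\varepsilon>1$ or $1+P>T$, the trivial bound $2UT$ suffices. Otherwise $m\ge T$. Lemmas 2 and 3 give $\Phi_t=\bar S_{t,\hat x_t}+e_t+e_t'$ with $\|e_t\|_*=\tilde{\mathcal O}(\varepsilon)$.

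Let $\Psi_t=\Gamma(S_{t,x_t}+e_t)-C_t(x_t)$. By (2), (3) and Lemma 1,

$$\Gamma(\Phi_t)=C_t(\hat x_t)+\Psi_t+\mathcal O\big(\delta\|e_t\|_\infty+\|e_t'\|_\infty+1/m\big).$$

The term $\Psi_t$ is $\mathcal F_{t-1}$-measurable, so $\mathbb E[\Psi_tu_t\mid\mathcal F_{t-1}]=0$. Moreover, $|\Psi_t|\lesssim\|e_t\|_\infty$. Hence Lemma 4 applies with

$$B=\tilde{\mathcal O}\Big(\varepsilon+\frac1{\delta\sqrt m}\Big),\qquad G=\tilde{\mathcal O}(1/\delta).$$

Taking $\delta=\frac{r_0}2((1+P)/T)^{1/4}$ and using $m\ge T$ proves the claim. ∎

**Remark 1.** For bounded $P$, the two bounds match when $a\le2r-\frac12$. A regret exponent below one is attainable exactly when $a>2r-1$. The rate $\tilde{\mathcal O}(T^{3/4})$, which [1] obtains for $a\ge1$, is attainable exactly when $a\ge2r-\frac12$.

**Remark 2.** The obstruction is caused by risk aversion. For $\alpha=1$, let $\hat g_t$ be $\frac d{\delta m}u_t$ times the sum of all values arriving in slots $t,\dots,t+\bar d$. This sum contains the whole batch of slot $t$. Given $\mathcal F_{t-1}$, its other terms are independent of $u_t$. Lemma 4 then applies with $B=0$ and $G\lesssim1/\delta$. It gives regret $\tilde{\mathcal O}(T^{3/4}(1+P)^{1/4})$ for every delay law, even with one sample per slot.

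## IV. Two-point risk-averse learning

A sample that arrives immediately cannot also arrive $\bar d$ slots later. The resulting negative covariance is proportional to the survival function of a single batch. To measure it, the learner must center the arrival counts, whose means are unknown. A second stream at the same action provides this centering.

### A. Algorithm

Let $\iota_t$, $t\in\mathbb Z$, be independent fair bits in $\{0,1\}$, with $\iota_t$ included in $\mathcal F_t$. Define

$$I_t^b=2^{\bar d+1}\,\mathbf 1\{\iota_{t-\bar d}=\dots=\iota_{t-1}=0,\ \iota_t=b\},\qquad b\in\{0,1\}.$$

Selecting usable slots by a random bit pattern follows [9].

Let $Y^1_t,Y^2_t$ be the counts of the two streams, and let $M_t$ be the total number of arrivals in stream 2 in slot $t$. Use the filters with $\mu=1-m^{-1/(2r)}$, and compute $\Phi_t$ from stream 2. Set

$$D_t=\frac{Y_t^1-Y_t^2}{mq_0},\qquad W_t=I_t^0D_t\,\frac{M_{t+\bar d}-m}{q_{\bar d}},\qquad\hat S_t=\Phi_t+\sum_{s=1}^tf_{t-s}W_s.$$

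**Algorithm 2.** In slot $t$:

1. Draw $u_t$ and $\iota_t$. Play $x_t+\delta\iota_tu_t$ in stream 1 and $x_t$ in stream 2.
2. For $s=t-\ell\ge1$, compute $\hat g_s=\frac d\delta I_s^1\big(\Gamma(\hat S_s+D_s)-\Gamma(\hat S_s)\big)u_s$.
3. Update the decision by (5).

As before, $x_t$ is $\mathcal F_{t-\bar d-1}$-measurable.

### B. Regret analysis

**Lemma 8.** For $t\le T-\ell$, we have $\|\hat S_t-\bar S_{t,x_t}\|_*=\tilde{\mathcal O}(m^{-1/(4r)})$.

*Proof.* Write $S_t=\bar S_{t,x_t}$ and fix a grid point $y$. Condition on $\mathcal F_{t-\bar d-1}$ and on the event $I_t^0\ne0$, whose conditional probability is $2^{-\bar d-1}$. Both streams then play the same fixed actions in slots $t-\bar d,\dots,t$. Hence each of $Y_t^1(y)-Y_t^2(y)$ and $M_{t+\bar d}-m$ is a sum of $\mathcal O(m)$ independent, bounded, centered terms.

Only the samples generated in stream 2 in slot $t$ enter both sums. For such a sample, the events "delay $0$ and cost above $y$" and "delay $\bar d$" are disjoint. Their indicators have covariance $-q_0q_{\bar d}S_t(y)$. Since $Y^2_t$ enters with a minus sign,

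$$\mathbb E[W_t(y)\mid\mathcal F_{t-\bar d-1}]=S_t(y).$$

The Cauchy–Schwarz inequality and (6), with exponent $2p$, give $\|W_t(y)\|_{L^p}\lesssim p^2$.

Since $W_t$ is $\mathcal F_{t+\bar d}$-measurable, the variables $W_t(y)-S_t(y)$ are martingale differences along each residue class modulo $2\bar d+1$. By Lemma 3,

$$\hat S_t-S_t=e_t+e_t'+\sum_{s=1}^tf_{t-s}(W_s-S_s).$$

Put $L=m^{1/(2r)}$. Lemma 2 and (6) bound the $\|\cdot\|_*$ norm of the right side by

$$\tilde{\mathcal O}\big(\sqrt{L^{2r-1}/m}+L^{-1/2}\big)=\tilde{\mathcal O}(m^{-1/(4r)}).\qquad∎$$

**Theorem 2.** Let Assumptions 1 and 2 hold, with $r\ge1$ and $0<a\le2r$. Then

$$\mathcal R_2(T,0)=\tilde\Omega\big(T^{1-a/(4r)}\big),\qquad\mathcal R_2(T,P)=\tilde{\mathcal O}\big(T^{1-a/(4r)}+\sqrt{T(1+P)}\big).$$

Algorithm 2 attains the upper bound.

*Proof of the lower bound.* Use the construction of Section III-B with

$$K=0,\qquad L=\lfloor n^{1/(2r)}\rfloor\le T,\qquad A=\Lambda^{-2}L^{-1/2}.$$

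Fix typical types. There are no masks, so the two streams of a gadget are independent given its bit, and we couple them separately. In each stream, (8) and Lemma 7 show that $R=V^0-V'^0$ satisfies

$$\frac{\mathbb E\|R\|^2}n\lesssim nA^2L^{1-2r}+\Lambda^2A^2L+\frac Ln=o(1).$$

Lemma 6(2), applied to type $1$, makes the records agree with probability $1-o(1)$. Since $A=\tilde\Omega(m^{-1/(4r)})$, Lemma 5 proves the claim.

*Proof of the upper bound.* Condition on $\mathcal F_{t-\bar d-1}$, on $u_t$, and on $I_t^1\ne0$. Among slots $t-\bar d,\dots,t$, the two streams play different actions only in slot $t$. Hence, on this event,

$$D_t=\bar S_{t,x_t+\delta u_t}-\bar S_{t,x_t}+e_t'',$$

where $\|I_t^1e_t''\|_*=\tilde{\mathcal O}(m^{-1/2})$ by (6).

The error $\hat e_t=\hat S_t-\bar S_{t,x_t}$ is common to $\hat S_t+D_t$ and $\hat S_t$. Lemma 1 holds pathwise, so (2) and (3) give, on the same event,

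$$\Gamma(\hat S_t+D_t)-\Gamma(\hat S_t)=C_t(x_t+\delta u_t)-C_t(x_t)+\mathcal O\big(\delta\|\hat e_t\|_\infty+\|e_t''\|_\infty+1/m\big).$$

The variables $I_t^1$, $u_t$ and $x_t$ are independent, and $\mathbb EI_t^1=1$. The CVaR difference therefore contributes to $\hat g_t$ a term of norm $\mathcal O(1)$ whose mean, given $x_t$, is $\nabla C_t^\delta(x_t)$.

Take $\delta=\frac{r_0}2m^{-1/4}$. By Lemma 8, Lemma 4 applies with $B=\tilde{\mathcal O}(m^{-1/(4r)})$ and $G=\tilde{\mathcal O}(1)$. This proves the claim. ∎

**Remark 3.** For $a<2r$, we have $1-\frac a{4r}<\min\{1,r+\frac{1-a}2\}$. Thus two-point feedback is strictly better in the minimax sense throughout the range $0<a<2$. This includes $a\le1$, where the two bounds in (1) coincide.

**Remark 4.** If $r=0$, take $f=0$ and let $h$ consist of the Laurent coefficients of $1/Q$ on the unit circle. These decay exponentially, so both errors in Lemma 3 are $\tilde{\mathcal O}(m^{-1/2})$. With $\delta=\frac{r_0}2\max\{1/m,(1+P)/T\}^{1/4}$, the one-point proof gives $\tilde{\mathcal O}(T^{1-a/4}+T^{3/4}(1+P)^{1/4})$. The two-point proof gives $\tilde{\mathcal O}(T^{1-a/4}+\sqrt{T(1+P)})$. Both rates in (1) are therefore retained in expectation.

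**Remark 5.** Both lower bounds hold for any deterministic schedule whose batch sizes $m_t$ are of order $T^a$ for $t\le T/2$. This includes the schedule $m_t=\lceil b(T-t+1)^a\rceil$ in [1]. To see this, use only the first half of the horizon, put $n=w\min_{t\le T/2}m_t$, and replace $w$ by $n/m_t$ in slot $t$. The counts of the gadget types still have mean $n$, and the slopes change by constant factors. The bounds do not cover learners that pause sampling or randomize their batch sizes.

## V. Example

The pricing experiment in [1] draws delays uniformly between $0$ and $10$. Suppose that each sample draws such a delay separately. Then

$$Q(z)=\frac{1-z^{11}}{11(1-z)}$$

has ten simple zeros on the unit circle, so $r=1$. The same order arises for every uniform law, including a fair choice between delays $0$ and $1$. If a sample passes through two independent stages with the same uniform law, then $Q$ is squared and $r=2$.

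The table gives the exponent of $T$ for bounded path length and $0<a<2$.

| Feedback | One-point | Two-point |
|---|---|---|
| Intact packets, upper bounds of [1] | $1-\min\{1,a\}/4$ | $1-a/4$ |
| Split batches with $r=0$, upper bounds | $1-\min\{1,a\}/4$ | $1-a/4$ |
| One uniform stage, minimax | $\min\{1,(3-a)/2\}$ for $a\le3/2$ | $1-a/4$ |
| Two uniform stages, minimax | $1$ | $1-a/8$ |

For instance, with $T$ samples per action, both bounds of [1] are $\tilde{\mathcal O}(T^{3/4})$. After one uniform stage, the optimal two-point regret is $\tilde\Theta(T^{3/4})$, while the optimal one-point regret is $\tilde\Theta(T)$.

## VI. Conclusion

We determined how far the regret rates for delayed CVaR learning extend once batches are split and time stamps are lost. The rates are governed by the zeros of the delay polynomial on the unit circle. When such zeros exist, the two-point exponent is determined for the whole sampling range of [1]. The one-point exponent is determined in that range except when $r=1$ and $3/2<a<2$, where it lies between $(3-a)/2$ and $3/4$. This gap remains open, as do the sharp dependence on the path length and the case of an unknown delay law.

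## VII. Appendix

*Proof of Lemma 1.* The values of the map at $x$ and $x'$ differ by

$$\int_{-U}^U\int_{S_{t,x'}(y)}^{S_{t,x}(y)}\big(\psi'(v+e(y))-\psi'(v)\big)\,dv\,dy.$$

The integrand has magnitude at most $\alpha^{-1}\mathbf 1\{|v-\alpha|\le\|e\|_\infty\}$. Fix $v\in(0,1)$. If $v$ lies strictly between $S_{t,x}(y)$ and $S_{t,x'}(y)$, then $y$ lies between the $(1-v)$-quantiles of the two costs. These quantiles differ by at most $L_0\|x-x'\|$, because the costs do so pathwise. Fubini's theorem gives the result. ∎

*Proof of Lemma 2.* Write $Q=Q_1Q_2$, where $Q_1(z)=\prod_\lambda(1-z/\lambda)$ runs over the zeros on the unit circle, with multiplicity. Both factors are real. The Laurent coefficients $o_j$ of $1/Q_2$ on the unit circle decay exponentially in $|j|$. By partial fractions, the Taylor coefficients of $1/Q_1(\mu z)$ are $\mathcal O(\mu^j(1+j)^{r-1})$.

Let $h$ be the convolution of these two sequences, and let $f$ consist of the Taylor coefficients of $1-Q_1(z)/Q_1(\mu z)$. All sums converge absolutely. The identity $h*q+f=\mathbf 1_0$ and the first two claims follow.

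For $\mu=1-1/L$, Young's inequality gives

$$\sum_jh_j^2\lesssim\Big(\sum_j|o_j|\Big)^2\sum_{j\ge0}\mu^{2j}(1+j)^{2r-2}\lesssim L^{2r-1}.$$

Moreover, $Q_1(z)/Q_1(\mu z)=\prod_\lambda(1-F_\lambda(z))$, where

$$F_\lambda(z)=\frac{(1-\mu)z/\lambda}{1-\mu z/\lambda}.$$

On the unit circle $|F_\lambda|\le1$, and the mean of $|F_\lambda|^2$ is $(1-\mu)/(1+\mu)\le1/L$. Since $|1-\prod_\lambda(1-F_\lambda)|\le2^{\bar d}\sum_\lambda|F_\lambda|$, Parseval's identity gives $\sum_jf_j^2\lesssim1/L$. ∎

*Proof of Lemma 3.* A sample of slot $s$ with value $J$ and delay $i$ contributes

$$m^{-1}h_{t-s-i}\,\mathbf 1\{J>y,\ s+i\le t+\ell\}$$

to $\Phi_t(y)$. Subtract its mean given $\mathcal F_{s-1}$ and $\hat x_s$. Ordered by slot and sample index, the centered terms are martingale differences bounded by $2m^{-1}\max_{0\le i\le\bar d}|h_{t-s-i}|$.

Let $e_t$ be their sum over $s<t$. It is $\mathcal F_{t-1}$-measurable, and (6) gives its bound. The terms with $s\ge t$ involve only $h_j$ with $j\le0$, so their sum has $\|\cdot\|_*$ norm $\tilde{\mathcal O}(m^{-1/2})$.

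The subtracted means add up to $\sum_{\tau\le t+\ell}h_{t-\tau}(q*S)_\tau$. By the choice of $\ell$, this is within $1/m$ of $(h*q*S)_t=S_t-(f*S)_t$. Let $e_t'$ consist of this remainder and the centered terms with $s\ge t$. ∎

*Proof of Lemma 4.* Let $x_t^\delta=(1-\delta/r_0)x_t^*$. By Lipschitz continuity, convexity of $C_t^\delta$ and the bias bound, the expected regret of a slot $t\le T-2\ell$ is at most

$$\mathbb E\langle\hat g_t,x_t-x_t^\delta\rangle+\mathcal O(\delta+B).$$

By the Cauchy–Schwarz inequality, replacing $x_t$ with $x_{t+2\ell}$ changes this expression by at most $2\ell\eta G^2$. The update (5) gives

$$\langle\hat g_t,x_{t+2\ell}-x_t^\delta\rangle\le\frac{\|x_{t+2\ell}-x_t^\delta\|^2-\|x_{t+2\ell+1}-x_t^\delta\|^2}{2\eta}+\frac\eta2\|\hat g_t\|^2.$$

The first terms on the right sum to at most $(D_x^2+2D_xP)/(2\eta)$. The last $2\ell$ slots cost $\mathcal O(\ell)$. Substituting $\eta$ completes the proof. ∎

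*Proof of Lemma 6.* We use the following theorem of Rio [18]; see also [19, Theorem 1]. For i.i.d. real variables $X_i$ with mean zero and variance one, the quadratic Wasserstein distance between $\sum_{i\le M}X_i$ and $\mathcal N(0,M)$ is at most an absolute constant times $(\mathbb EX_1^4)^{1/2}$.

For $\nu,\nu'\in[\frac14,\frac34]$, we have $|\sqrt{\nu(1-\nu)}-\sqrt{\nu'(1-\nu')}|\le|\nu-\nu'|$. By Rio's theorem and the triangle inequality, $X\sim\mathrm{Bin}(M,\nu)$ and $X'\sim\mathrm{Bin}(M,\nu')$ can be coupled so that

$$\operatorname{Var}(X-X')\lesssim1+M(\nu-\nu')^2.$$

Draw common delays, and let $M_{s,i}$ count the samples of slot $s$ with delay $i$. Apply this coupling independently to their high counts. The difference of these counts has mean $q_iN_s(Z_s-Z_s')$. Since $\operatorname{Var}M_{s,i}\le2n$, its variance is $\mathcal O(1+n(Z_s-Z_s')^2)$. Different generation slots are independent. The Cauchy–Schwarz inequality over $i$ now proves the first claim.

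For the second claim, again draw common delays. Since $q_0q_{\bar d}>0$ and $L\ge\bar d$, Chernoff's bound shows that, with probability at least $1-1/T$, each of the $L+\bar d$ arrival slots receives at least $n\min\{q_0,q_{\bar d}\}/4$ samples. Given the delays, the entries of $V$ are independent fair binomials.

The mass function $\pi_M$ of $\mathrm{Bin}(M,\frac12)$ satisfies

$$\sum_i\big(\sqrt{\pi_M(i)}-\sqrt{\pi_M(i-1)}\big)^2\le\sum_{i=0}^{M+1}\frac{(\pi_M(i)-\pi_M(i-1))^2}{\pi_M(i)+\pi_M(i-1)}=\frac2{M+1}.$$

By the triangle inequality, a shift by $R_t$ has squared Hellinger distance at most $2R_t^2/(M+1)$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds TV. A maximal coupling proves the claim. ∎

*Proof of Lemma 7.* The filter $1-e^{\mathrm i\omega}z$ maps a sequence $v_se^{\mathrm i\omega s}$ to $(v_s-v_{s-1})e^{\mathrm i\omega s}$. Its $r$-th power divides $Q$, and the $r$-th differences of $\phi(s/L)$ are $\mathcal O(L^{-r})$. Taking real parts shows that each entry of $\mathbf Q\theta$ is $\mathcal O(AL^{-r})$. This proves the first claim.

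Lemma 2 with $\mu=1$ gives $v=h*(\mathbf Qv)$ for $v\in\mathbb R^L$. Hence

$$\|v\|\le\Big(\sum_{|j|\le L+\bar d}|h_j|\Big)\|\mathbf Qv\|\lesssim L^r\|\mathbf Qv\|.$$

Thus $\mathbf G=\mathbf Q^\top\mathbf Q$ satisfies $\sigma_0^2I\preceq\mathbf G\preceq I$, where $\sigma_0=cL^{-r}$ for some $c>0$. In particular, $H$ exists and $\kappa\ge1$.

For $\lambda>0$,

$$\big((\mathbf G+\lambda I)^{-1}\big)_{ss}=\max_{v\in\mathbb R^L}\big\{2v_s-\|q*v\|^2-\lambda\|v\|^2\big\}\le\frac1{2\pi}\int_{-\pi}^\pi\frac{d\vartheta}{|Q(e^{\mathrm i\vartheta})|^2+\lambda}.$$

The inequality follows by enlarging the maximization to $\ell^2(\mathbb Z)$ and using Parseval's identity. We also have

$$H=\frac2\pi\int_0^\infty(\mathbf G+u^2I)^{-1}du,\qquad\mathbf G+u^2I\succeq\tfrac12\big(\mathbf G+(\sigma_0^2+u^2)I\big).$$

Near each zero $e^{\mathrm i\vartheta_0}$ of $Q$, we have $|Q(e^{\mathrm i\vartheta})|\gtrsim|\vartheta-\vartheta_0|^r$. Combining these facts gives

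$$H_{ss}\le\frac1\pi\int_{-\pi}^\pi\frac{d\vartheta}{\sqrt{|Q(e^{\mathrm i\vartheta})|^2+\sigma_0^2}}\lesssim\int_0^\pi\frac{d\vartheta}{\vartheta^r+L^{-r}}\lesssim\Lambda L^{r-1}.\qquad∎$$
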